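# Learning Equity Faster than Human-Likeness from Biased Dialogue Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A dialogue system that imitates equitable humans inherits their equity: its parity gap is at most twice its test divergence (Sicilia and Alikhani, 2023). We ask whether the gap can be closed *faster* than the divergence. The answer depends on one property of the scoring function: whether some dialogue scores higher for one group and another dialogue scores higher for the other. Suppose we have $m$ training dialogues, a minority fraction $\beta$, and $N$ models, one of which matches the humans. If the property holds, as it does for accuracy parity, the optimal divergence has order $\ln N/(\beta m)$, but the optimal gap has order $\sqrt{\ln N}/(\beta m)$. If it fails, as it does for toxicity and sentiment, the worst-case gap of every human-like learner is linear in $\ln N$. We then determine the exact trade-off between divergence and gap, for every score, when $\ln N$ is proportional to $m$. For toxicity, the smallest gap compatible with divergence $t$ is asymptotically $(1-2t)\ln N/(mH(\beta))$, where $H$ is the binary entropy.

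## 1 Introduction

A corpus can be biased even when its speakers are not. People may talk about women and men equally well, but talk about men twice as often. Sicilia and Alikhani (2023) formalize this situation. They measure human-likeness by the *test divergence* $\mathbf{TD}$ and inequity by the *parity gap* $\Delta$, and they prove $\Delta\le 2\,\mathbf{TD}$. Enough imitation therefore produces equity.

Imitation is expensive when the model class is large. Equity, in contrast, asks only that two averages agree, so we might hope to obtain it much sooner. This paper determines when that hope is justified. Our contributions are:

1. We divide scoring functions into *two-sided* and *one-sided* scores (Def. 3.1).
2. For two-sided scores, we find the optimal parity gap up to constants. Its dependence on $\ln N$ is quadratically better than imitation gives, and no method that selects or mixes the given models attains it (Thm. 3.1).
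3. For one-sided scores, we prove that no such speed-up exists (Thm. 3.2).
4. We characterize the achievable pairs $(\mathbf{TD},\Delta)$ exactly (Thm. 3.3) and derive sharp constants for the two standard kinds of score (Cors. 4.1 and 4.2).

Two examples explain the division. Suppose a system misgenders women slightly more often than men. If it occasionally says "she" regardless of context, it moves errors from one group to the other, and a small dose cancels the gap. Now suppose the system is slightly more toxic about one group. A fixed utterance is equally toxic for both groups, so using it 1% of the time removes only 1% of the gap. We show that, in the worst case, no other repair improves on this.

In §2 we give background and related work. In §3 we state the general results, in §4 we work out two cases, and in §5 we conclude. All proofs are in Appendix A.

## 2 Background and Related Work

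### 2.1 Learning Theory for Equitable Dialogue

We use the framework of Sicilia and Alikhani (2023), with the score serving as the test.

**Human Data and Goal.** Dialogues belong to a finite set $\mathcal D$, and $s:\mathcal D\times\{0,1\}\to[0,1]$ is a *score*. The human distribution $\mathbb H$ generates a context $C$, a dialogue $D$, and a protected attribute $A$, with $\Pr(A=1)=\beta\in(0,1/2]$. The *goal* $\mathbb G$ has the same law given $A$, but makes the two groups equally likely. We always assume that the goal is equitable:
$$\mathbf E[s(D,0)\mid A=0]=\mathbf E[s(D,1)\mid A=1].$$

**Divergence and Gap.** A *generator* $f$ draws $\hat D\sim f(C)$, seeing only the context. Define
$$\mathbf{TD}(f)=\mathbf E_{\mathbb G}|s(\hat D,A)-s(D,A)|,$$
$$\Gamma(f)=\mathbf E[s(\hat D,0)\mid A=0]-\mathbf E[s(\hat D,1)\mid A=1],\qquad \Delta(f)=|\Gamma(f)|.$$

**Learners.** A *problem* consists of a context space, a set $\Theta$ of $N\ge2$ generators called *models*, and a distribution $\mathbb H$ with $\min_{\theta\in\Theta}\mathbf{TD}(\theta)\le\tau$. The tolerance $\tau$ allows for noisy humans and imperfect models.

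A *learner* knows $s,\beta,\tau,\Theta$, receives $m$ i.i.d. triples from $\mathbb H$, and returns a generator. We write $\overline{\mathbf{TD}}$ and $\overline\Delta$ for the expected divergence and expected gap of its output, each maximized over problems. The absolute value in $\Delta$ lies inside the expectation, so $\overline\Delta$ measures the inequity of the system actually deployed.

Sicilia and Alikhani also assume context-awareness, context-preservation, and conditional independence given the context. Our setting contains theirs, and our lower bounds remain true under their assumptions (Appendix A.2).

### 2.2 Related Works on Rates for Equity

For $\tau=0$, the learning bound of Sicilia and Alikhani gives a gap of order $\beta^{-1}\sqrt{\ln N/m}$. Standard fast rates for weighted risk minimization improve this to $\ln N/(\beta m)$; see Aghbalou et al. (2024) for imbalanced classification.

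A second approach corrects a trained predictor (Hardt et al., 2016). The closest work is Woodworth et al. (2017). Without assuming equitable labels, and using the attribute at prediction time, they obtain a violation of equalized odds of order $m^{-1/2}$, independent of the class. They also show that constrained risk minimization alone can have a violation of order $\ln N/m$. Rates of order $m^{-1/2}$ recur in general post-processing (Xian and Zhao, 2024) and in information-theoretic bounds (Laakom et al., 2025; Zamani et al., 2026). With an equitable goal and a two-sided score, we improve on both $m^{-1/2}$ and $\ln N/m$, and we prove that the resulting rate is optimal.

Zeng et al. (2024) and Hou and Zhang (2024) give minimax excess risks for nonparametric fair classification. The latter show that a stringent constraint can force an attribute-blind classifier to have constant excess risk. We identify exactly which scores suffer such an obstruction when the humans are equitable. Dutta et al. (2020) show that the fairness–accuracy trade-off can vanish on ideal distributions. The trade-off we compute is present even then, because the sample is finite.

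Several of our tools are borrowed. Our correction mixes in a constant output, as in Hardt et al. (2016) and Pleiss et al. (2017). It estimates the gap from paired differences, as in prediction-powered inference (Angelopoulos et al., 2023). Our exact characterization learns a summary and post-processes it, following omniprediction (Gopalan et al., 2022; Hu et al., 2023) and swap agnostic learning (Gopalan et al., 2023). What we add there is an information bound with the optimal constant. Bounding prediction error by entropy goes back to Haussler et al. (1994), and Littlestone and Long (1993) trade off the two types of mistake online.

## 3 How Fast Can the Parity Gap Close?

### 3.1 Two Kinds of Score

**Skew.** The *skew* of a dialogue is $\gamma(d)=s(d,0)-s(d,1)$. It is the signed gap of the generator that always says $d$.

**Definition 3.1.** (Sidedness) A score is **two-sided** if $\gamma$ takes both a positive and a negative value. Its *margin* is then $\gamma_*=\min\{\max\gamma,\,-\min\gamma\}$. Otherwise, the score is **one-sided**.

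Accuracy parity uses $s(d,a)=|a-v(d)|$, where $v(d)\in\{0,1\}$ indicates whether $d$ verbalizes the attribute. It is two-sided with margin 1. Toxicity and sentiment do not depend on $a$, so they are one-sided.

**Conventions.** We exclude degenerate scores. Specifically, we assume that some equitable goal exists, that no single dialogue has zero divergence from every equitable goal, and that $s(\cdot,1)$ is not constant. Entropies are in nats, and
$$\varepsilon=\tau+\frac{\ln N}{\beta m}.$$
The lower bounds in Thms. 3.1 and 3.2 hold whenever $\varepsilon\le c$ and $N\ge N_0$. Here $c>0$ depends only on $s$, and $N_0$ depends only on $s$ and $\beta$.

### 3.2 When Equity Comes First

**The Learner.** Take $m$ even. On half of the data, choose the model with the smallest empirical divergence, weighting the two groups equally. On the other half, estimate its signed gap by comparing its score with the human's score *in the same context*. Finally, mix in a fixed dialogue of the opposite skew, with just enough probability to cancel the estimate.

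**Theorem 3.1.** *Let $s$ be two-sided.*

*(a) The learner above has*
$$\overline{\mathbf{TD}}\le\Big(2+\frac4{\gamma_*}\Big)\varepsilon,\qquad \overline\Delta\le\sqrt{\frac{8\varepsilon}{\beta m}}.$$

*(b) Every learner has $\overline{\mathbf{TD}}\ge c\varepsilon$. Every learner with $\overline{\mathbf{TD}}\le c$ has $\overline\Delta\ge c\sqrt{\varepsilon/(\beta m)}$.*

*(c) Every learner that returns a model in $\Theta$, or a context-independent mixture of such models, has $\overline\Delta\ge c\varepsilon$.*

**Takeaways.** For $\tau=0$, the optimal gap has order $\sqrt{\ln N}/(\beta m)$, and attaining it costs only a constant factor in divergence. Part (c) covers any procedure that ends by selecting from $\Theta$, whether it uses reweighting, augmentation, downsampling, or fairness constraints. In other words:

> *For two-sided scores, two fixed fallback dialogues can accomplish what no modification of the training data can.*

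### 3.3 When Equity Must Wait

**Theorem 3.2.** *Let $s$ be one-sided. Every learner with $\overline{\mathbf{TD}}\le c$ has*
$$\overline\Delta\ge c\Big(\tau+\frac{\ln N}{mH(\beta)}\Big).$$

Weighted risk minimization alone has $\overline\Delta\le4\varepsilon$ (Appendix A.1), and $H(\beta)\le\beta\ln(e/\beta)$. So for fixed $\beta$, plain imitation is optimal up to constants for every one-sided score. Cor. 4.1 shows that $H(\beta)$ cannot be replaced by $\beta$ in general.

**Takeaways.** The obstruction arises because the generator cannot see the attribute. If it could, then "use the highest-scoring dialogue for one group and the lowest-scoring for the other" would be a fallback of either sign for toxicity. The proof of Thm. 3.1(a) would then apply.

### 3.4 The Exact Trade-Off

We now let the model class grow with the corpus. We may also restrict the law of $Y=(D,A)$ to any fixed nonempty family $\mathcal M$ of equitable laws with $\Pr(A=1)=\beta$. By default, $\mathcal M$ contains all of them.

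**Definition 3.2.** (Achievability) A pair $(t,\delta)$ is **achievable at ratio** $r>0$ if, with $N=\lceil e^{rm}\rceil$, there are learners for which
$$\mathbf E\max\{0,\ \mathbf{TD}-t,\ \Delta-\delta\}\to0$$
as $m\to\infty$, uniformly over problems.

**Definition 3.3.** (Sketch) A **sketch** is a law $Q$ of $(Z,X,Y)$ such that $Z$ takes finitely many values, the law of $Y$ lies in $\mathcal M$, and $X\in\mathcal D$ has divergence at most $\tau$ from $D$. A **rule** $k$ draws a dialogue given $Z$ alone. Its divergence and signed gap are $\mathbf{TD}_Q(k)$ and $\Gamma_Q(k)$.

Think of $X$ as the best model's dialogue, and of $Z$ as the part of the context that the learner understands. A sketch involves no training sample and no model class.

**Theorem 3.3.** *The pair $(t,\delta)$ is achievable at ratio $r$ if and only if every sketch with $I(X;Y\mid Z)\le r$ admits a rule $k$ with $\mathbf{TD}_Q(k)\le t$ and $|\Gamma_Q(k)|\le\delta$.*

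Here $I$ is conditional mutual information. In other words:

> *After $m$ dialogues, the best model can know $\ln N/m$ nats per context that the learner does not. The worst placement of those nats determines the trade-off.*

## 4 Two Case Studies

We solve the criterion of Thm. 3.3 for $\tau=0$.

### 4.1 Toxicity and Sentiment

**Corollary 4.1.** *Suppose $s$ does not depend on $a$ and has minimum 0 and maximum 1. Let $\delta^*(t,r)$ be the infimum of the gaps achievable with divergence $t$ at ratio $r$. For $0<t<1/2$,*
$$\lim_{r\to0}\frac{\delta^*(t,r)}{r}=\frac{1-2t}{H(\beta)}.$$

A fair coin between the two extreme scores has gap 0 and divergence $1/2$. So once the gap has reached $\ln N/(mH(\beta))$, mixing with this coin is an optimal way to reduce it further. Halving the gap costs as much divergence as answering half of all contexts at random.

### 4.2 Accuracy Parity

Suppose humans always verbalize the attribute correctly, as in the labeling scheme that Sicilia and Alikhani use for *GuessWhat?!*. Define
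$$H_{\rm eq}(\beta)=\frac12\min_{0<q<1}H(q)\Big(\frac\beta q+\frac{1-\beta}{1-q}\Big).$$

**Corollary 4.2.** *Let $s(d,a)=|a-v(d)|$, and let $\mathcal M$ consist of the laws with $v(D)=A$. For all sufficiently small $r$, the least achievable divergence is*
$$\frac r{2H(\beta)}\ \text{ with no constraint on the gap},\qquad \frac r{2H_{\rm eq}(\beta)}\ \text{ with }\delta=0.$$
*The ratio $H(\beta)/H_{\rm eq}(\beta)$ lies in $[1,2]$, equals 1 exactly when $\beta=1/2$, and tends to 2 as $\beta\to0$. Moreover, $H_{\rm eq}(\beta)>2\beta\ln2$ for $\beta<1/2$.*

So equity is free exactly when the corpus is balanced, and it never costs more than doubling the corpus. Still, balancing by discarding data does not pay. A balanced corpus of size $2\beta m$, the amount left by downsampling, has the smaller constant $2\beta\ln2$ in place of $H_{\rm eq}(\beta)$.

| $\beta$ | unconstrained, $H(\beta)$ | equitable, $H_{\rm eq}(\beta)$ | downsampled, $2\beta\ln 2$ |
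|---|---|---|---|
| 1/2 | 0.693 | 0.693 | 0.693 |
| 1/3 | 0.637 | 0.624 | 0.462 |
| 1/10 | 0.325 | 0.287 | 0.139 |
| 1/100 | 0.056 | 0.043 | 0.014 |

*Table 1: An entry $\kappa$ corresponds to optimal divergence $\ln N/(2\kappa m)$. Larger is better.*

## 5 Conclusions

The inequality $\Delta\le2\,\mathbf{TD}$ gives the best possible rate in $N$ and $m$ precisely for one-sided scores. For two-sided scores, a simple correction is faster and optimal. In both cases, one information constraint describes the full asymptotic trade-off between equity and human-likeness.

## Limitations

We treat one binary attribute, one score, and exactly equitable humans, and we report no experiments. The lower bounds are worst-case over model classes. Thm. 3.2 and Cor. 4.1 use problems in which the attribute is hard to infer from context. Thm. 3.3 is asymptotic, and its learner is not computationally efficient.

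## Ethics Statement

The correction in Thm. 3.1 equalizes average scores by sometimes ignoring the context, which can mean deliberately misgendering someone. A small parity gap does not show that individuals are treated well, and our results are not a recommendation to deploy this correction.

## A Proofs and Supporting Lemmas

Put $\pi_1=\beta$ and $\pi_0=1-\beta$. For $u\in\mathcal D$ and $y=(d,a)$, let
$$g(u,y)=\frac{(-1)^a}{\pi_a}\big(s(u,a)-s(d,a)\big),\qquad \ell(u,y)=\tfrac12|g(u,y)|.$$
Since the humans' signed gap is zero,
$$\mathbf{TD}(f)=\mathbf E_{\mathbb H}\,\ell(\hat D,Y),\qquad \Gamma(f)=\mathbf E_{\mathbb H}\,g(\hat D,Y),\qquad |g|\le1/\beta. \tag{1}$$
The same formulas hold for rules in a sketch. We regard a learner's random seed as part of its sample.

### A.1 Proof of Thm. 3.1(a)

**Claim.** *The model $\hat\theta$ selected on the first half has $\mathbf E\,\mathbf{TD}(\hat\theta)\le2\varepsilon$, for any score. For a two-sided score, the corrected generator satisfies the bounds in (a).*

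*Proof.* Let $\widehat{\mathbf{TD}}(\theta)$ be the average of $\mathbf E_{u\sim\theta(C_i)}\ell(u,Y_i)\in[0,1/(2\beta)]$ over the first $m/2$ examples, and let $\hat\theta$ minimize it. Since $e^{-x}\le1-x/2$ on $[0,1]$, each $\theta$ satisfies
$$\mathbf E\exp\Big(\beta m\big(\tfrac12\mathbf{TD}(\theta)-\widehat{\mathbf{TD}}(\theta)\big)\Big)\le1.$$
Summing over $\theta$ and applying Jensen's inequality gives
$$\mathbf E\max_\theta\big(\tfrac12\mathbf{TD}(\theta)-\widehat{\mathbf{TD}}(\theta)\big)\le\frac{\ln N}{\beta m}.$$
Also $\mathbf E\,\widehat{\mathbf{TD}}(\hat\theta)\le\tau$. So $T=\mathbf{TD}(\hat\theta)$ has $\mathbf ET\le2\varepsilon$.

On the second half, draw $\hat D_i\sim\hat\theta(C_i)$, and let $\hat\Gamma$ be the average of $g(\hat D_i,Y_i)$. By (1), conditionally on $\hat\theta$,
$$\mathbf E\hat\Gamma=\Gamma(\hat\theta),\qquad \mathbf E|\hat\Gamma|\le2T,\qquad \operatorname{Var}\hat\Gamma\le\frac{4T}{\beta m}.$$
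Choose $d$ with $|\gamma(d)|\ge\gamma_*$ and $\gamma(d)\hat\Gamma\le0$. Let $f$ say $d$ with probability $x=|\hat\Gamma|/(|\hat\Gamma|+|\gamma(d)|)$, and follow $\hat\theta$ otherwise. Then
$$\Gamma(f)=(1-x)\Gamma(\hat\theta)+x\gamma(d)=(1-x)\big(\Gamma(\hat\theta)-\hat\Gamma\big).$$
Hence $\mathbf E\Delta(f)\le\sqrt{8\varepsilon/(\beta m)}$. Finally, $\mathbf{TD}(f)\le T+x\le T+|\hat\Gamma|/\gamma_*$, which gives the divergence bound. ∎

### A.2 From Sketches to Hard Problems

The following is a soft-covering argument in the style of Wyner (1975). Its error is proportional to the mass of the uncertain contexts, which lets us use it for arbitrarily large $m$.

**Construction.** Fix a sketch $Q$ and a kernel $\nu(x\mid z)$ that is positive whenever $Q(z,x)>0$. A context is $(Z,X^1,\dots,X^N)$, and model $\theta$ outputs $X^\theta$.

Under the reference law $P_0$, draw $(Z,Y)$ from $Q$, and then draw the $X^\theta$ independently from $\nu(\cdot\mid Z)$. Put
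$$L(z,x,y)=\frac{Q(x\mid z,y)}{\nu(x\mid z)},$$
and let $P_\theta$ have density $L(Z,X^\theta,Y)$ with respect to $P_0$. Under $P_\theta$ we have $(Z,X^\theta,Y)\sim Q$, so each $P_\theta$ defines a problem.

A generator $f$ induces a rule $k_f$: given $z$, draw all $X^\theta$ from $\nu(\cdot\mid z)$ and apply $f$. For $1<p\le2$, define
$$M_p=\mathbf E_0L^p,\qquad \zeta=\big(2N^{1-p}M_p^m\big)^{1/p},\qquad \Lambda=\max|L-1|.$$
Let $h$ be the $Q$-probability that $Q(\cdot\mid Z,Y)\ne\nu(\cdot\mid Z)$.

**Lemma A.1.** *Draw $\theta$ uniformly and $S\sim P_\theta^m$. Let $f$ be a learner's output, evaluated under $P_\theta$. The law of $S$ is within total variation $\zeta$ of $P_0^m$, and*
$$\mathbf E\,\big|\mathbf E[\Gamma(f)\mid S]-\Gamma_Q(k_f)\big|\le\Lambda h\zeta/\beta. \tag{2}$$
*The same bound holds with $\mathbf{TD}$ in place of $\Gamma$.*

*Proof.* We use the inequality of von Bahr and Esseen (1965): independent centered variables satisfy $\mathbf E|\sum_j\xi_j|^p\le2\sum_j\mathbf E|\xi_j|^p$ for $1\le p\le2$.

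Let $W_\theta=\prod_{i\le m}L(Z_i,X_i^\theta,Y_i)$. The density of $S$ is $\bar W=N^{-1}\sum_\theta W_\theta$. Under $P_0$, given all $(Z_i,Y_i)$, the $W_\theta$ are i.i.d. with mean 1. Apply the inequality conditionally, average, and use $\|W_\theta-1\|_p\le2\|W_\theta\|_p$. This gives $\mathbf E_0|\bar W-1|\le2\zeta$, which is the first assertion.

Let $L_\theta=L(Z,X^\theta,Y)$ on a fresh example. The posterior probability of $\theta$ is $W_\theta/(N\bar W)$, and $\Gamma_Q(k_f)$ is the mean of $g(\hat D,Y)$ when the fresh example has law $P_0$. By (1), the left side of (2) is therefore at most $\beta^{-1}\mathbf E_0|R|$, where
$$R=\frac1N\sum_\theta W_\theta(L_\theta-1).$$
We have $R=0$ unless the fresh pair $(Z,Y)$ lies in the event defining $h$. Fix such a pair. Given all $(Z_i,Y_i)$, the summands are independent and centered, so the same inequality gives $\mathbf E_0[|R|^p\mid Z,Y]\le(\Lambda\zeta)^p$. Thus $\mathbf E_0|R|\le h\Lambda\zeta$. The argument for $\ell$ is identical. ∎

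By Jensen's inequality, (2) implies $\mathbf E\Delta(f)\ge\mathbf E|\Gamma_Q(k_f)|-\Lambda h\zeta/\beta$.

**Meeting the Original Assumptions.** Our hard problems have finite support. They can be modified so that $D$ and $A$ are functions of the context, in which case context-awareness, context-preservation, and conditional independence all hold.

Choose $F$ so that $F(c,U)$ has the law of $Y$ given $C=c$ when $U$ is uniform on $[0,1)$. Append to each context a uniform tag $T\in[0,1)$, which the models ignore. For keys $K_0,\dots,K_{n-1}\in[0,1)$, set
$$Y=F\big(C,\ (nT+K_{\lfloor nT\rfloor})\bmod1\big).$$
For every choice of keys, the law of $(C,Y)$ is unchanged.

Now draw the keys independently and uniformly. Unless two of the $m+1$ training and test tags share a value of $\lfloor nT\rfloor$, the examples are i.i.d. and independent of their tags. Such a collision has probability at most $(m+1)^2/n$. A learner for the tagged problem yields one for the original problem by attaching fresh tags. For any bounded function of the tagged sample, the test outcome, and the generated dialogue, the two expectations agree as $n\to\infty$.

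Each criterion we use is a maximum of finitely many affine functions of $(\mathbf{TD},\Gamma)$. Select, as a function of the tagged sample, the one that is maximal for the derived learner. By (1), every lower bound then transfers to the tagged problems.

### A.3 Proof of Thm. 3.1(b) and (c)

Since $s$ is two-sided, some law $\mu$ with full support on $\mathcal D$ has $\mathbf E_\mu\gamma=0$. Drawing $D\sim\mu$ independently of $A$ is then equitable. Choose $d,d'$ with $\omega=s(d,1)-s(d',1)>0$, and put
$$\kappa=\min\{\mu(d),\mu(d')\},\qquad \alpha=\max\Big\{\tau,\frac{\ln N}{2\beta m}\Big\}\in[\varepsilon/3,\varepsilon].$$
Taking $c\le\kappa/2$ ensures $\alpha\le\kappa/2$.

**Claim.** *Let $\xi=\frac1{32}\sqrt{\alpha/(\beta m)}$. For large $N$, every learner has $\overline{\mathbf{TD}}\ge\alpha\omega/16$. If $\overline{\mathbf{TD}}\le\kappa\omega/32$, then $\overline\Delta\ge\xi\omega/8$.*

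*Proof.* Since $\beta m\alpha\ge\frac12\ln2$, we have $\xi\le\alpha/4$. We define two sketches $Q_\pm$, both with $D\sim\mu$ independent of $A$. Set $Z=D$, except that $Z=*$ on part of the minority group:
$$Q_\pm(Z=*,D=d\mid A=1)=\tfrac\alpha2\pm\xi,\qquad Q_\pm(Z=*,D=d'\mid A=1)=\tfrac\alpha2\mp\xi.$$
Off $*$, let $X=D$ and let $\nu$ be the corresponding point mass. On $*$, there are two cases.

- If $\alpha=\tau$, let $X=d$ and let $\nu$ be the point mass at $d$. Then $X$ has divergence at most $\tau$, and $L\equiv1$.
- Otherwise, let $X=D$ and let $\nu$ be uniform on $\{d,d'\}$. Then $h=\beta\alpha$, $\Lambda=1$, and $M_2^m=(1+\beta\alpha)^m\le\sqrt N$.

In both cases, $p=2$ gives $\zeta\le\sqrt2N^{-1/4}$, and the error in (2) is at most $32\,\xi\sqrt{\ln N}\,N^{-1/4}$. The kernel $\nu$, and hence the map $f\mapsto k_f$, is the same for both signs.

*The signs are hard to distinguish.* The two laws of $(Z,Y)$ differ on four atoms. Each difference is $2\beta\xi$, and each atom has mass at least $\beta\alpha/4$. So the two reference laws have $\chi^2$-divergence at most $64\beta\xi^2/\alpha=1/(16m)$. By Pinsker's inequality and Lemma A.1, the two sample laws are within total variation $32^{-1/2}+2\zeta$, which is at most $1/2$ for large $N$.

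*No rule suits both signs.* For a rule $k$, let $u_z$ be the mean of $s(\cdot,1)$ under $k(z)$. Given $A=1$, the cells $d$ and $d'$ each have probability at least $\kappa/2$. Therefore
$$\Gamma_{Q_+}(k)-\Gamma_{Q_-}(k)=2\xi(u_d-u_{d'}),\qquad \mathbf{TD}_{Q_\pm}(k)\ge\tfrac\kappa4\big(\omega-(u_d-u_{d'})\big).$$
Combining these,
$$\sum_\pm\Big(|\Gamma_{Q_\pm}(k)|+\frac{4\xi}\kappa\mathbf{TD}_{Q_\pm}(k)\Big)\ge2\xi\omega.$$
Take $k=k_f$ and integrate against the minimum of the two sample laws, which has mass at least $1/2$. For one sign, the corresponding summand has expectation at least $\xi\omega/2$. For large $N$, Lemma A.1 then gives
$$\overline\Delta+\frac{4\xi}{\kappa}\,\overline{\mathbf{TD}}\ge\frac{\xi\omega}4,$$
which proves the gap bound.

Finally, the cell $*$ alone contributes at least $\alpha\omega/8$ to the divergence of any rule. Lemma A.1 gives the divergence bound. ∎

**Claim.** *For $N\ge4$, every learner returning a mixture of models has $\overline\Delta\ge\alpha\omega/4$.*

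*Proof.* Draw $D\sim\mu$ independently of $A$. Mark a sub-event of $\{A=1,D=d'\}$ of probability $\beta\alpha$. The context reveals $D$, $A$, the mark, and a vector $B\in\{0,1\}^N$ that is zero on unmarked examples. Model $\theta$ says $D$ if $B_\theta=0$, and says $d$ otherwise.

If $\alpha=\tau$, let $B$ be all ones on marked examples. Every model has divergence at most $\tau$ and signed gap $-\alpha\omega$, and we are done.

Otherwise, draw $\theta^*$ uniformly. On marked examples, let $B_{\theta^*}=0$ and let the other coordinates be independent fair coins. Then $\theta^*$ is perfect, and every other model has signed gap $-\alpha\omega/2$. After $K$ marked examples, the posterior of $\theta^*$ is uniform on $1+\mathrm{Bin}(N-1,2^{-K})$ candidates. Since $\mathbf E[1/(1+\mathrm{Bin}(N-1,q))]\le1/(Nq)$, the expected weight placed on $\theta^*$ is at most
$$\mathbf E\,2^K/N=(1+\beta\alpha)^m/N\le N^{-1/2}\le1/2.$$
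So the expected gap is at least $\alpha\omega/4$. ∎

### A.4 Proof of Thm. 3.2

**Claim.** *Let $\alpha=\max\{\tau,\ \ln N/(4mH(\beta))\}$. There are $J,\sigma>0$, depending only on $s$, such that for $\alpha\le\sigma^2/4$ and $N\ge N_0$, every learner has*
$$\overline\Delta\ge\alpha\big(J/2-8\,\overline{\mathbf{TD}}/\sigma^2\big).$$

Since $H(\beta)\ge\beta$, we have $\alpha\le\varepsilon$, so the claim implies the theorem.

*Proof.* Replacing $s$ by $1-s$ if necessary, assume $\gamma\ge0$. Consider the concave, piecewise linear function
$$\psi(q)=\min_d\big[(1-q)s(d,0)-q\,s(d,1)\big],\qquad q\in[0,1].$$
Let $d^0$ minimize $s(\cdot,0)$, let $d^1$ maximize $s(\cdot,1)$, and put
$$\omega=s(d^1,1)-s(d^0,0)=-\psi(0)-\psi(1).$$
An equitable goal exists, so $\omega\ge0$. Also $2\psi(1/2)=\min\gamma\ge0$.

Suppose $\psi$ were affine. A minimizer $d$ at $1/2$ would then be a minimizer everywhere, so $0\le\gamma(d)=-\omega$ and $\omega=0$. Every equitable goal would satisfy $s(D,A)=s(d,A)$ almost surely, a case we excluded. So $\psi$ is not affine. It follows that $d^0\ne d^1$ and
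$$J:=2\psi(1/2)+\omega>0.$$

*Step 1: contexts in which the humans already minimize the signed gap.* We construct finitely many cells $z$, with probabilities $\lambda_z$, numbers $q_z\in[0,1]$, and dialogues $d_z$ attaining $\psi(q_z)$, such that
$$\sum_z\lambda_zq_z=\tfrac12,\qquad\sum_z\lambda_z\psi(q_z)=0.$$
If $\omega=0$, take $q$ uniform on $\{0,1\}$.

If $\omega>0$, that law has $\mathbf E\psi=-\omega/2<0$. Consider also the law of mean $1/2$ supported on the breakpoints of $\psi$ nearest to $1/2$ on either side. Here 0 and 1 count as breakpoints, and we use a point mass if $1/2$ is itself one. This law has $\mathbf E\psi=\psi(1/2)\ge0$, and it charges an interior breakpoint because $\psi$ is not affine. Mix the two laws, giving the second weight $\omega/J>0$, so that $\mathbf E\psi=0$. At the interior breakpoint, there are two minimizers with different score pairs. Split that cell in half and use one minimizer in each half.

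Define $R(z\mid1)=2\lambda_zq_z$ and $R(z\mid0)=2\lambda_z(1-q_z)$. These are probability laws. Under them, the dialogues $d_z$ have signed gap zero, and
$$\sum_a(-1)^aR(z\mid a)\big(s(u,a)-s(d_z,a)\big)\ge0\quad\text{for all }z,u. \tag{3}$$

*Step 2: a small tilt.* If $\omega>0$, the split cell ensures that, for some group $a^*$, the score $s(d_z,a^*)$ has variance $\sigma^2>0$ under $R(\cdot\mid a^*)$. Let $\bar s$ be its mean, and set
$$R'(z\mid a^*)=R(z\mid a^*)\big(1+b\,(s(d_z,a^*)-\bar s)\big),\qquad b=\frac{(-1)^{a^*}\alpha\omega}{(1-\alpha)\sigma^2}.$$
Let $R'=R$ for the other group. If $\omega=0$, take $R'=R$, $b=0$, and $\sigma=1$.

In either case, $|b|\le2\alpha/\sigma^2\le1/2$, and so $|R'-R|\le2|b|R'$. Under $R'$, the dialogues $d_z$ have signed gap $\alpha\omega/(1-\alpha)$.

*Step 3: the sketch.* With probability $\alpha$, independently of $A$, set $Z=*$ and $D=d^A$. Otherwise draw $Z\sim R'(\cdot\mid A)$ and set $D=d_Z$. The humans' signed gap is $-\alpha\omega+\alpha\omega=0$.

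Evaluate $\Gamma_Q(k)$ by (1). The cell $*$ contributes at least $\alpha(\min\gamma+\omega)=\alpha J$. By (3), the remaining cells contribute at least
$$-2|b|(1-\alpha)\sum_{a,z}R'(z\mid a)\,\mathbf E_{u\sim k(z)}|s(u,a)-s(d_z,a)|\ \ge\ -4|b|\,\mathbf{TD}_Q(k).$$
Hence every rule satisfies
$$\Gamma_Q(k)\ge\alpha\big(J-8\,\mathbf{TD}_Q(k)/\sigma^2\big). \tag{4}$$

*Step 4: the problem.* We apply Lemma A.1 with $\nu(x\mid z)=Q(x\mid z)$. If $\alpha=\tau$, take $X=d^0$ on $*$ and $X=D$ elsewhere. Then $X$ has divergence at most $\tau$, and $L\equiv1$.

Otherwise take $X=D$. Then $h=\alpha$, $\Lambda\le1/\beta$, and $M_p=1-\alpha+\alpha\sum_a\pi_a^{2-p}$. The last sum has derivative $H(\beta)$ at $p=1$. So we can fix $p=p(\beta)>1$ for which it is at most $1+2(p-1)H(\beta)$. Then $M_p^m\le N^{(p-1)/2}$, and the error in (2) is at most $2\alpha\beta^{-2}N^{-(p-1)/(2p)}$.

For $N\ge N_0$, this error is at most $\alpha J/6$. Since $8\alpha/\sigma^2\le2$, the claim follows from (4). ∎

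### A.5 Proof of Thm. 3.3

We first show how to learn a summary that leaves any model at most about $\ln N/n$ nats of extra information. The proof combines exponential weights (Vovk, 1990) with Hart's minimax argument for calibration (see Foster and Vohra, 1998). For a context $C$, draw $X^\theta\sim\theta(C)$ independently, and write $\mathbf X=(X^\theta)_{\theta\in\Theta}$.

**Lemma A.2.** *For each $\eta>0$, there are a finite set $\mathcal Z$ and a constant $K$, depending only on $\eta$ and $|\mathcal D|$, with the following property. From $n$ examples one can construct a kernel $\mathbf X\mapsto Z\in\mathcal Z$ such that, for each $\theta$,*
$$\mathbf E\Big(I(X^\theta;Y\mid Z)-\frac{\ln N}n-2\eta\Big)_+\le\frac K{\sqrt n}.$$
*The information is computed on a fresh example, with the kernel held fixed.*

*Proof.* By compactness, there is a finite set $\mathcal Z$ of strictly positive laws for $Y$ such that every law $q$ satisfies $q\le e^\eta z$ for some $z\in\mathcal Z$. Let $\Phi$ be the set of maps $\mathcal Z\times\mathcal D\to\mathcal Z$, and let $B=\max_{z,y}\ln(1/z(y))$.

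Maintain a distribution $w_i$ on $\Theta\times\Phi$, with $w_1$ uniform. For a vector $\mathbf x$ of dialogues, define laws
$$\bar\phi_z=\sum_{\theta,\phi}w_i(\theta,\phi)\,\phi(z,x^\theta).$$
For every law $q$, choosing $z$ with $q\le e^\eta z$ gives $\sum_yq(y)\bar\phi_z(y)/z(y)\le e^\eta$. By von Neumann's minimax theorem, there is a law $\rho_i(\cdot\mid\mathbf x)$ on $\mathcal Z$ with
$$\sum_z\rho_i(z\mid\mathbf x)\frac{\bar\phi_z(y)}{z(y)}\le e^\eta\quad\text{for all }y. \tag{5}$$
On example $i$, set
$$G_i(\theta,\phi)=\sum_z\rho_i(z\mid\mathbf X_i)\ln\frac{\phi(z,X_i^\theta)(Y_i)}{z(Y_i)},\qquad w_{i+1}\propto w_ie^{G_i}.$$
Jensen's inequality and (5) give $\sum_{\theta,\phi} w_ie^{G_i}\le e^\eta$. Multiplying over rounds,
$$\sum_{i\le n}G_i(\theta,\phi)\le\ln(N|\Phi|)+\eta n\quad\text{for all }\theta,\phi. \tag{6}$$

Output the kernel $n^{-1}\sum_i\rho_i$. Write $\mathbf E_{i-1}$ for expectation given the first $i-1$ rounds. With the kernel fixed, a fresh example satisfies
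$$\mathbf E\ln\frac{\phi(Z,X^\theta)(Y)}{Z(Y)}=\frac1n\sum_i\mathbf E_{i-1}G_i(\theta,\phi)\quad\text{for every }\phi.$$
Gibbs' inequality gives $\mathbf E[-\ln Z(Y)]\ge H(Y\mid Z)$. Also, some $\phi$ satisfies $\phi(z,x)\ge e^{-\eta}\Pr(Y=\cdot\mid Z=z,X^\theta=x)$ for all $(z,x)$ of positive probability. For this $\phi$, the left side is at least $I(X^\theta;Y\mid Z)-\eta$. With (6), we get
$$I(X^\theta;Y\mid Z)\le\frac{\ln(N|\Phi|)}n+2\eta+\max_\phi\Big|\frac1n\sum_i(\mathbf E_{i-1}G_i-G_i)(\theta,\phi)\Big|.$$
Since $|G_i|\le B$, each martingale average has second moment at most $B^2/n$. So $K=\ln|\Phi|+B|\Phi|$ suffices. ∎

Let $\Psi(x,y)=\max\{0,x-t,|y|-\delta\}$, which is convex and 1-Lipschitz in the maximum norm. For a sketch, put
$$V(Q)=\min_k\Psi\big(\mathbf{TD}_Q(k),\Gamma_Q(k)\big),\qquad I_Q=I(X;Y\mid Z).$$

**Claim.** *The pair $(t,\delta)$ is achievable at ratio $r$ if and only if $V(Q)=0$ for every sketch with $I_Q\le r$.*

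*Proof.* For $0\le\lambda<1$, define a diluted sketch $Q^\lambda$. With probability $1-\lambda$, draw from $Q$. Otherwise, draw $Y$ from its law under $Q$, set $X=D$, and let $Z$ be a new symbol naming $D$. The divergence and signed gap of a rule differ by at most $2\lambda$ from those of its restriction to $Q$. Hence
$$I_{Q^\lambda}=(1-\lambda)I_Q,\qquad|V(Q^\lambda)-V(Q)|\le2\lambda. \tag{7}$$

*Necessity.* Suppose first that $I_Q<r$. Use Lemma A.1 with $\nu(x\mid z)=Q(x\mid z)$. As $p\downarrow1$,
$$\frac{\ln M_p}{p-1}\to\mathbf E_0[L\ln L]=I_Q.$$
Fix $p$ with $\ln M_p<(p-1)r$, so that $\zeta\to0$ as $m\to\infty$. By Jensen's inequality and (2), every learner has $\mathbf E\Psi\ge V(Q)-o(1)$ on some problem. Achievability therefore forces $V(Q)=0$. The case $I_Q=r$ follows from (7) by letting $\lambda\downarrow0$.

*Sufficiency.* If $I_Q>r$, apply (7) with $\lambda=1-r/I_Q$. This shows that every sketch has $V(Q)\le2(I_Q-r)_+/r$.

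Run Lemma A.2 on $n=m-\lceil\sqrt m\rceil$ examples, and let $\theta^*$ satisfy $\mathbf{TD}(\theta^*)\le\tau$. Given the learned kernel, the law $Q_S$ of $(Z,X^{\theta^*},Y)$ is a sketch. Therefore $\mathbf EV(Q_S)\le4\eta/r+o(1)$, uniformly over problems.

The remaining examples estimate the law of $(Z,Y)$, which lives on a fixed finite set, with expected $L^1$ error $o(1)$. By (1), they estimate the divergence and signed gap of all rules uniformly to within $o(1)$. Choose the rule with the smallest estimated $\Psi$, and compose it with the kernel. This generator has $\mathbf E\Psi\le4\eta/r+o(1)$. Letting $\eta\to0$ sufficiently slowly with $m$ completes the proof. ∎

### A.6 Proof of Cor. 4.1

Concavity of $H$ gives, for all $q\in[0,1]$,
$$\min\Big\{\frac q\beta,\frac{1-q}{1-\beta}\Big\}\le\frac{H(q)}{H(\beta)}. \tag{8}$$

**Claim.** *Put $\alpha=r/H(\beta)$. If $\alpha\le2\beta t$, then*
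$$(1-2t)\alpha\le\delta^*(t,r)\le(1-2t+\alpha/\beta)\alpha.$$

*Proof.* Name two dialogues with scores 0 and 1 by their scores.

*Lower bound.* Take $X=D$. With probability $\alpha$, independently of $A$, let $Z=*$ and $D=A$. Otherwise let $Z=D\in\{0,1\}$, with
$$\Pr(D=1\mid A=a,\ Z\neq *)=\frac12+\frac{(-1)^a\alpha}{2(1-\alpha)}.$$
This sketch is equitable and has $I_Q=\alpha H(\beta)=r$. A rule with mean scores $u_z$ has
$$\Gamma_Q=\alpha(u_1-u_0),\qquad 1-2\,\mathbf{TD}_Q=(1-\alpha)(u_1-u_0).$$
So $\mathbf{TD}_Q\le t$ implies $\Gamma_Q\ge(1-2t)\alpha$, and Thm. 3.3 applies.

*Upper bound.* Take any sketch with $I_Q\le r$. Let $H_z$ be the entropy of $s(D)$ given $Z=z$. Since $s(X)=s(D)$ almost surely, $\mathbf EH_Z\le r$. In each cell, we find an output with
$$\mathbf E[\ell\mid z]\le\frac{H_z}{2\beta H(\beta)},\qquad\big|\mathbf E[g\mid z]\big|\le\frac{H_z}{H(\beta)}. \tag{9}$$

Suppose some score value has conditional probability $1-q\ge1-\beta$. Output a dialogue with that score. Then $\mathbf E[|g|\mid z]\le q/\beta\le H_z/H(\beta)$ by (8), and (9) follows.

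Otherwise $H_z\ge H(\beta)$, so the first inequality in (9) holds for any output. For $\lambda\in[0,1)$, let $B_\lambda=\mathbf 1\{s(D)>\lambda\}$, let $q=\Pr(B_\lambda=1\mid z)$, and define
$$G_\lambda(x)=\mathbf E\big[(-1)^A(x-B_\lambda)/\pi_A\mid z\big].$$
Then
$$G_\lambda(0)\in\Big[-\frac q{1-\beta},\ \frac q\beta\Big],\qquad G_\lambda(1)\in\Big[-\frac{1-q}\beta,\ \frac{1-q}{1-\beta}\Big].$$
Either $G_\lambda$ has a zero in $[0,1]$, or its two endpoint values have the same sign. In the latter case, apply (8) to $q$ or to $1-q$. Either way, some $x_\lambda\in[0,1]$ has
$$|G_\lambda(x_\lambda)|\le H(q)/H(\beta)\le H_z/H(\beta).$$
Output 1 with probability $\int_0^1x_\lambda\,d\lambda$, and 0 otherwise. Since $\int_0^1B_\lambda\,d\lambda=s(D)$, integrating proves (9).

Averaging (9) over cells gives a rule with divergence at most $\alpha/(2\beta)$ and gap at most $\alpha$. With probability $2t-\alpha/\beta$, replace its output by a fair coin on $\{0,1\}$. The result has divergence at most $t$ and gap at most $(1-2t+\alpha/\beta)\alpha$. Thm. 3.3 finishes the proof. ∎

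### A.7 Proof of Cor. 4.2

**Claim.** *The two optimal divergences are $r/(2H(\beta))$ and $r/(2H_{\rm eq}(\beta))$, and $H_{\rm eq}$ has the stated properties.*

*Proof.* Write $\varphi(q)=\beta/q+(1-\beta)/(1-q)$. Let $e_0,e_1$ be the error rates of a rule on the two groups, so that $\mathbf{TD}=(e_0+e_1)/2$ and $\Gamma=e_0-e_1$.

*Upper bounds.* In any sketch, $v(X)=A$, so $H(A\mid Z)\le I_Q\le r$. Consider a cell with $q=\Pr(A=1\mid z)$, in which the rule verbalizes the attribute with probability $x$. Per unit mass, this cell contributes $x(1-q)/(1-\beta)$ to $e_0$ and $(1-x)q/\beta$ to $e_1$.

Choosing $x$ to minimize the sum gives $\mathbf{TD}\le r/(2H(\beta))$ by (8). Choosing $x$ to equalize the two contributions makes each equal to $1/\varphi(q)\le H(q)/(2H_{\rm eq}(\beta))$, or to zero if $q\in\{0,1\}$. This gives $\Gamma=0$ and $\mathbf{TD}\le r/(2H_{\rm eq}(\beta))$.

*Lower bounds.* Use one human dialogue per group, and let $X=D$. Fix $q\in(0,1)$. For small $r$, we can let $Z$ reveal $A$ everywhere except on one cell, which has mass $r/H(q)$ and in which $\Pr(A=1\mid z)=q$. Then $I_Q=r$. The errors in that cell force every rule to satisfy
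$$\frac{1-\beta}{1-q}\,e_0+\frac\beta q\,e_1\ge\frac r{H(q)}.$$
Taking $q=\beta$ gives the first lower bound. For the second, take $q$ minimizing $H\varphi$ and use $e_0=e_1$. The minimum exists because $H\varphi\to\infty$ at both endpoints. Thm. 3.3 now gives both optimal values.

*Properties of $H_{\rm eq}$.* The choice $q=\beta$ gives $H_{\rm eq}(\beta)\le H(\beta)$. Inequality (8) gives $H(q)\varphi(q)\ge H(\beta)$, so $H_{\rm eq}(\beta)\ge H(\beta)/2$. As $\beta\to0$, the choice $q=\beta/\ln(1/\beta)$ has $H(q)\varphi(q)\sim H(\beta)$, so the ratio tends to 2.

The derivative of $H\varphi$ at $q=\beta$ is
$$\frac{\ln(1/\beta)}{1-\beta}-\frac{\ln(1/(1-\beta))}{\beta}.$$
It is positive for $\beta<1/2$, because $x\mapsto\ln(1/x)/(1-x)$ is strictly decreasing. Hence $H_{\rm eq}(\beta)<H(\beta)$ in that range.

Finally, $H(q)\ge4\ln2\cdot q(1-q)$ for all $q\in[0,1]$ (Topsøe, 2001). Also $\varphi(q)\ge\beta/(q(1-q))$, strictly when $\beta<1/2$. So $H_{\rm eq}(\beta)\ge2\beta\ln2$, strictly when $\beta<1/2$. At $\beta=1/2$, this gives $H_{\rm eq}(1/2)=\ln2=H(1/2)$. ∎
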